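\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\g}{\bm{g}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sZ}{\mathsf{Z}}
\DeclareMathOperator{\rk}{rank}
\begin{document}
\title{Achievable Operation Regions for Synchronous and Asynchronous Two-User Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-user random access in which each packet is either idle or sent with one of finitely many coding options. A packet must be decoded whenever the vector of options lies in a prescribed operation region. We ask which rates and regions can be supported with vanishing error by codes of any kind. The channel is additive with finite input alphabets, codebooks may vary from packet to packet, and every option must be decodable in the absence of interference. For synchronous transmission, random coding with joint decoding is optimal. For asynchronous frames with $L$ packets per user and one active option per packet, we derive a single-letter characterization. On the noiseless adder channel over a prime field it is a linear program with $O(L^2)$ variables. More options change the nature of the problem on that channel. At any offset strictly between zero and one packet, we turn each index coding instance into a random access problem that \emph{arbitrary} codes can solve if and only if \emph{linear} codes asymptotically solve the instance. The converse uses the polynomial Freiman--Ruzsa theorem. It follows that achievability depends on the characteristic of the field, and that it is undecidable for every fixed prime field and every such rational offset. Both conclusions hold for $L=2$ with unbounded ensembles, and for two active options per packet with unbounded $L$.
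\end{abstract}

\section{Introduction}
A random access user decides, packet by packet, whether to transmit and with which code, and informs no one of the decision. The coding theory for this setting \cite{LE,Luo} therefore replaces a single operating point by an \emph{operation region}, the set of code choices under which a packet must be decoded. Mirhosseini and Luo \cite{ML} extended the theory to two users whose frames of $L$ packets are offset in time. For random codebooks, they bounded the generalized error performance (GEP) of a bank of $2^{2L}$ sub-decoders. The operation regions are an input to that analysis. This paper asks which regions can be supported at all when the codes may also be chosen freely.

Earlier results suggest a simple answer. If all packets are sent and all are decoded, asynchrony only removes the convex hull from the capacity region \cite{Poltyrev,HH}. An offset can improve error exponents \cite{CFK} and ease decoding \cite{ZigZag,Fengler}. If activity is random but packets are aligned, the two-user capacity region is known exactly for a deterministic channel and within a constant gap for the Gaussian channel \cite{MFT}. These results do not cover an asynchronous frame in which some packets are lost while their neighbors must still be recovered.

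We answer the question in three regimes, for additive channels with finite inputs and options that must be decodable when sent alone. Aligned packets are governed by the usual multiple access inequalities (Theorem~\ref{ThSync}). Offset packets with one active option each have a single-letter characterization, achieved by chains of repeated sub-messages (Theorem~\ref{ThOne}). Offset packets with several options can encode any linear index coding problem, already on the noiseless adder channel over a prime field (Theorem~\ref{ThIndex}). On that channel no algorithm decides achievability (Theorem~\ref{ThUndec}). The boundary is sharp in three respects: the problem is decidable if the offset is zero, if $L=1$, or if each packet has one active option, and it is undecidable at any rational offset strictly between zero and one packet once $L=2$ or two active options are allowed.

The cause is that an offset packet overlaps two packets of the other user. What the receiver sees of its left part can be used to cancel its right part, even if the packet itself is lost. Requiring such cancellation forces the interference on the left to align. We show, using the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{PFR1,PFR2}, that this alignment can always be replaced by alignment of subspaces. Thus the all-code problem reproduces \emph{linear} index coding, although linear codes are not optimal for index coding itself \cite{BKL}.

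Undecidability is known for network coding and conditional independence \cite{Li}, for almost multilinear matroids \cite{KY}, and for the almost entropic cone \cite{Yashfe}. Recent preprints treat information and rank inequalities \cite{Bag} and Gaussian networks \cite{Gauss}. Here there are only two transmitters, one receiver and a fixed noiseless channel. The last step of our reduction, from a word problem to subspace arrangements, follows the idea of K\"uhne and Yashfe \cite{KY}. The converse of Theorem~\ref{ThOne} starts from the interval structure that Kawabata and Yeung found for Markov chains \cite{KaY}. Additive combinatorics was applied earlier to interference alignment in \cite{EO}.

\section{Frame Synchronous Transmission}
Consider the memoryless channel
\begin{equation}\label{Channel}
Y=X_1+X_2+Z,
\end{equation}
where addition is in a finite abelian group or in $\mathbb{R}$, and the noise is independent of the inputs. Each input alphabet is finite and contains $0$. We assume that each user has positive capacity when the other sends $0$. The \emph{adder channel over $\F_q$} is the case in which $q$ is prime, both alphabets are $\F_q$, and $Z=0$. For that channel, logarithms are to base $q$.

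A slot of $N$ symbols carries packets $j=1,2$. Packet $j$ has a finite set $\cG_j$ of \emph{active options} and an idle option $0$, which has rate zero and sends only zeros. An option $g\in\cG_j$ is implemented by an arbitrary codebook with $M_{j,g}$ codewords of length $N$. Messages are independent and uniform. The options in use form the coding vector $\g$.

A \emph{specification} consists of rates $r_{j,g}\ge0$ and, for each packet $j$, an operation region $\cR_j$ of coding vectors with $g_j\ne0$. We always assume that
\begin{equation}\label{Alone}
\cR_j\text{ contains every vector in which $j$ is the only active packet.}
\end{equation}
The specification is \emph{achievable} if there are codes with $N^{-1}\log M_{j,g}\to r_{j,g}$ such that, for every $j$ and every $\g\in\cR_j$, the message and option of packet $j$ are decoded with error probability tending to zero. Random codebooks shared with the receiver do not change this notion, because some realization makes the sum of the finitely many error probabilities small.

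The receiver is not told $\g$, but it can learn it at no cost in rate. Give each packet $\Theta(\sqrt N)$ positions, in which the other user is silent, to announce its option by a repetition code. The receiver can then respect any division of the complement of $\cR_j$ into the margin and collision region of \cite{ML}. Achievability is therefore equivalent to a vanishing GEP for every packet under fixed positive weights. From now on we treat $\g$ as known.

The following theorem is our baseline. It is a form of the compound multiple access theorem \cite{Ahlswede}; see also \cite{LE}.

\begin{theorem}\label{ThSync}
A synchronous specification is achievable if and only if there are a finite random variable $Q$ and an input distribution $P_{X|Q}$ for each active option such that, for every $(g_1,g_2)\in\cR_1\cup\cR_2$,
\begin{equation}\label{Pentagon}
r_{1,g_1}\le I(X_1;Y|X_2,Q),\quad r_{2,g_2}\le I(X_2;Y|X_1,Q),\quad r_{1,g_1}+r_{2,g_2}\le I(X_1,X_2;Y|Q).
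\end{equation}
Here the inputs are independent given $Q$ and follow the distributions of $g_1$ and $g_2$. On the adder channel over $\F_q$, the condition is $r_{1,g_1}+r_{2,g_2}\le1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppSync}.
\end{proof}

A synchronous frame of several slots is treated slot by slot, since the output in one slot is independent of the messages in the others.

\section{Frame Asynchronous Transmission}
\subsection{System Model and Notation}
Each user now has $L$ consecutive packets, and user~2 is delayed by $T_2=\lfloor\tau N\rfloor$ symbols, where $0<\tau<1$. Both $L$ and $\tau$ are fixed as $N\to\infty$ and are known to the code designer. Number the packets in order of their starting times by $U=\{1,\dots,2L\}$, so that odd packets belong to user~1. Options, specifications, assumption~(\ref{Alone}) and achievability are as before. Different packets may use different codebooks, as when the codebook seed includes the time.

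The packet boundaries cut the frame into \emph{segments} $e=0,\dots,2L$. Segment $e$ is shared by packets $e$ and $e+1$, where $0$ and $2L+1$ are dummy packets with input alphabet $\{0\}$. It has length $N_e=\tau_eN+O(1)$, where
\[
\tau_e=\tau\quad\text{for even }e,\qquad \tau_e=1-\tau\quad\text{for odd }e.
\]
Packet $j$ thus has a left segment $j-1$ and a right segment $j$. We write $Y_e$ for the output on segment $e$.

\textit{Remark 1}. For $L=1$ there are still only two packets, and the proof of Theorem~\ref{ThSync} applies with the mutual informations summed over the three segments. On the adder channel the conditions become $r_{j,g}\le1$ for every option and $r_{1,g_1}+r_{2,g_2}\le1+\tau$ on $\cR_1\cup\cR_2$.

\subsection{One Active Option per Packet}
Suppose that packet $j$ has a single active option, of rate $r_j$. A coding vector is then just the set $A\subseteq U$ of active packets. Call an interval $J\subseteq U$ with $|J|\ge2$ \emph{admissible} if there is no pair $j\in J$, $A\in\cR_j$ with $J\subseteq A$. In words, no packet of $J$ has to be decoded when all of $J$ is active.

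An \emph{input law} for segment $e$ is a distribution $P_QP_{X|Q}P_{X'|Q}$, where $Q$ is finite and $X$ and $X'$ are inputs of packets $e$ and $e+1$.

\begin{theorem}\label{ThOne}
Consider channel (\ref{Channel}) with one active option per packet. A specification is achievable if and only if there are an input law and numbers $\alpha_e,\beta_e\ge0$ for each segment, and a number $n_J\ge0$ for each admissible interval, such that
\begin{equation}\label{RateSplit}
r_j=\beta_{j-1}+\alpha_j+\sum_{J\ni j}n_J\qquad(j\in U)
\end{equation}
and, for every segment $e$, with $\kappa_e=\sum_{J\supseteq\{e,e+1\}}n_J$,
\begin{align}
\alpha_e+\kappa_e&\le\tau_eI(X;Y|X',Q),\label{Seg1}\\
\beta_e+\kappa_e&\le\tau_eI(X';Y|X,Q),\label{Seg2}\\
\alpha_e+\beta_e+\kappa_e&\le\tau_eI(X,X';Y|Q).\label{Seg3}
\end{align}
On the adder channel over $\F_q$, (\ref{Seg1})--(\ref{Seg3}) reduce to $\alpha_0=\beta_{2L}=0$ and $\alpha_e+\beta_e+\kappa_e\le\tau_e$. The result is a linear program with $O(L^2)$ variables that does not depend on $q$.
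\end{theorem}
\begin{proof}
See Appendix~\ref{AppOne}.
\end{proof}

The rates $\alpha_e$ and $\beta_e$ are private to the two packets on segment $e$. The rate $n_J$ belongs to a chain in which every packet of $J$ has one sub-message and sends it in each segment that it shares with another packet of $J$. One idle packet in $J$ unlocks the whole chain, as in ZigZag decoding \cite{ZigZag}. The converse shows that no other code does better.

\textit{Remark 2}. Take the adder channel with $\tau=1/2$ and rates $(1,\frac12,1,0)$. With $n_{\{1,2\}}=\frac12$, packet~3 is always decoded. With $n_{\{2,3\}}=\frac12$, packet~1 is always decoded. No code does both, since packet~2 would then be decodable too, and a total rate of $\frac52$ would fit in segments of total length $2N$. Unlike in the synchronous case, the rates do not determine a largest achievable family of regions.

\subsection{Several Active Options per Packet}
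In this subsection the channel is the adder channel over $\F_q$.

An \emph{index coding instance} consists of a finite set $E$ of messages, rates $\rho_i\in[0,1]$, and a set $\cD$ of demands. A demand $d=(k,F)$, with $k\in E$ and $F\subseteq E\setminus\{k\}$, asks for message $k$ when the messages in $F$ are unknown and the rest are known. We assume that every message is demanded. The instance is \emph{linearly solvable over $\F_q$} if, for every $\epsilon>0$, there are $n\ge1$ and subspaces $\cV_i\subseteq\F_q^n$ such that
\begin{equation}\label{Linear}
\dim\cV_i\ge(\rho_i-\epsilon)n\quad(i\in E),\qquad \cV_k\cap\cV_F=\{0\}\quad((k,F)\in\cD),
\end{equation}
where $\cV_F=\sum_{i\in F}\cV_i$. This says that $(\rho_i)$ lies in the linear capacity region of the instance \cite{MCJ}.

We now build a specification from an instance. Let $\sigma=\min\{\tau,1-\tau\}$. A packet $j$ may be given options of four kinds, with rates
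\[
\text{source }i:\ \tau_{j-1}+\sigma\rho_i,\qquad \text{relay}:\ \tau_{j-1},\qquad \text{filter }d:\ \tau_{j-1},\qquad \text{full}:\ 1 .
\]
These names are only labels and place no restriction on the codebooks. The options are arranged around a central segment $c$ with $\tau_c=\sigma$, in either of two layouts.
\begin{itemize}
\item \textit{Short layout}: $L=2$ and $c\in\{1,2\}$. Packet $c$ has all the source options, packet $c+1$ has all the filter options, and packet $c+2$ has the full option.
\item \textit{Long layout}: $c\in\{|E|,|E|+1\}$. Each of the $|E|$ packets ending with packet $c$ has the relay option and one source option, a different one for each packet. Each of the next $|\cD|$ packets has the relay option and one filter option, again all different. The following packet has the full option, and $L$ is large enough to include it.
\end{itemize}
All remaining packets are always idle. Let $a_i$, $b_d$ and $f$ be the packets that hold source $i$, filter $d$ and the full option, so that $a_i\le c<b_d<f$. Define two coding vectors.
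\begin{itemize}
\item In $\g(i,d)$, packet $a_i$ uses source $i$, packet $b_d$ uses filter $d$, the packets between them relay, and the rest are idle.
\item In $\g^+(i,d)$, in addition, packet $f$ uses the full option and the packets between $b_d$ and $f$ relay.
\end{itemize}
Besides (\ref{Alone}), the operation regions impose exactly two requirements for each demand $d=(k,F)$:
\begin{enumerate}
\item[(R1)] under $\g(k,d)$, all active packets are decoded;
\item[(R2)] under $\g^+(i,d)$, for each $i\in F$, packets $b_d+1,\dots,f$ are decoded.
\end{enumerate}

\begin{theorem}\label{ThIndex}
Let $q$ be prime and $0<\tau<1$. In either layout, this specification is achievable on the adder channel over $\F_q$, by arbitrary codes, if and only if the index coding instance is linearly solvable over $\F_q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppIndex}.
\end{proof}

For the next theorem, the input to an algorithm is a specification with rational rates and explicitly listed operation regions.

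\begin{theorem}\label{ThUndec}
Fix a rational $\tau\in(0,1)$. Consider either the specifications with $L=2$ and ensembles of any size, or those with any $L$ and at most two active options per packet. Within either class, the following hold.
\begin{enumerate}
\item For every fixed prime $q$, no algorithm decides achievability on the adder channel over $\F_q$.
\item For every prime $p$, some specification is achievable on the adder channel over $\F_q$ for every prime $q\ne p$, but not over $\F_p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppUndec}.
\end{proof}

\textit{Remark 3}. At $\tau=1/2$, part 1) uses only the rates $\frac12$, $\frac7{12}$, $\frac23$ and $1$. In the short layout with $c=1$, packets 1 and 3 belong to user~1. The requirement on packet~2 in (R1) then follows from the one on packet~1, by subtraction and (\ref{Alone}). Undecidability therefore persists for a receiver that, as in \cite{ML}, wants only user~1 whenever both users transmit.

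\section{Discussion on Code and Receiver Design}
The sub-decoders of \cite{ML} decode a subset of the packets and describe the others by their input distributions. The receiver in Theorem~\ref{ThIndex} uses a further operation: it computes and removes the interference that a packet causes on one segment, without decoding that packet. The codebooks are designed together so that this is possible. Part 2) of Theorem~\ref{ThUndec} shows that the algebra of the channel then matters. With rates measured in $q$-ary symbols, all prime fields give the same answer in Theorems~\ref{ThSync} and~\ref{ThOne}, but they do not in general.

Three limits of the results should be noted. Theorem~\ref{ThIndex} shows that linear codes suffice for the specifications constructed there, and we do not know whether they suffice for all specifications on the adder channel. Theorem~\ref{ThUndec} concerns exact achievability of given rates and does not rule out approximating the largest achievable rates. Both theorems are proved only for the noiseless channel.

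\section{Conclusion}
We studied which operation regions arbitrary codes can support in two-user random access over an additive channel, when each option must be decodable alone. Single-letter conditions settle the synchronous case and the asynchronous case with one active option per packet. On the noiseless adder channel over a prime field, asynchronous transmission with several options contains linear index coding exactly. There, two packets per user or two active options per packet are enough to make achievability undecidable.

\appendices
\section{Proof of Theorem \ref{ThSync}}\label{AppSync}
\begin{proof}
Suppose that (\ref{Pentagon}) holds. Fix one time-sharing sequence and draw an independent random codebook for each option, at a slightly reduced rate. The multiple access coding theorem \cite[Ch.~4]{EK} gives vanishing error for each of the finitely many required pairs.

Conversely, let $(g_1,g_2)\in\cR_1\cup\cR_2$. Once one packet is decoded, it can be subtracted, and the other is decodable by (\ref{Alone}). The usual converse \cite[Ch.~4]{EK} then gives (\ref{Pentagon}) up to $o(1)$. In it, $Q$ is a uniform time index and $P_{X|Q=t}$ is the distribution of the $t$-th symbol of the relevant codebook, so the same distributions serve all pairs. The vector of all these mutual informations lies in the convex hull of a fixed compact set of finite dimension, and we may pass to a limit. On the adder channel, uniform inputs maximize all the mutual informations at once.
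\end{proof}

\section{Proof of Theorem \ref{ThOne}}\label{AppOne}
\begin{proof}
We prove the two directions separately.

\subsection*{Achievability}
Reduce all rates by a factor $1-\delta$. Following (\ref{RateSplit}), split the message of packet $j$ into a private part for each of its two segments and a \emph{link} $w_{j,J}$ of rate $n_J$ for each admissible $J\ni j$.

Cut segment $e$ into one piece for each $J\supseteq\{e,e+1\}$ with $n_J>0$, with lengths proportional to $n_J$. Divide the two private parts among the pieces in the same proportions. If $\kappa_e=0$, use a single piece without links. In the piece of $J$, packet $e$ encodes its private share together with $w_{e,J}$, and packet $e+1$ encodes its private share together with $w_{e+1,J}$. All codebooks are drawn independently from the input law of the segment, with a common time-sharing sequence in each piece.

If one link of a piece is known, what remains is an ordinary multiple access code. Its rates per symbol are $(1-\delta)/\tau_e$ times $(\alpha_e,\beta_e+\kappa_e)$ or $(\alpha_e+\kappa_e,\beta_e)$, and (\ref{Seg1})--(\ref{Seg3}) make it decodable. If one packet is idle, the other is decodable by (\ref{Seg1}) or (\ref{Seg2}), because an idle input and a known input are equivalent on channel (\ref{Channel}). Hence a piece is decoded with vanishing error once one of its packets is idle or one of its links is known. A piece without links is always decoded.

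Let $A\in\cR_j$. Every admissible $J\ni j$ contains an idle packet. Starting from the one nearest to $j$, decode the pieces of $J$ in turn until $w_{j,J}$ is found. All links of packet $j$ are then known, so all its pieces can be decoded. Finally, let $\delta\to0$ slowly.

\subsection*{Converse: Decomposition into Intervals}
Fix a code. Let $W_j$ be the messages, and let $Y=(Y_0,\dots,Y_{2L})$ be the output when all packets are active. For $S\subseteq U$ put
\[
h(S)=H(W_S|Y,W_{U\setminus S})=H(W_U|Y)-H(W_{U\setminus S}|Y).
\]
The second expression shows that $h$ is supermodular. Given $Y$, the distribution of the messages is a product of factors that each involve only two neighbors. Hence $h(S)$ is the sum of $h$ over the maximal intervals of $S$.

As in \cite{KaY}, put $\hat n_{\{a\}}=h(\{a\})$ and, for $a<b$,
\[
\hat n_{[a,b]}=h([a,b])-h([a+1,b])-h([a,b-1])+h([a+1,b-1])\ge0 .
\]
Telescoping gives $h(S)=\sum_{J\subseteq S}\hat n_J$ for intervals $S$, and therefore for all $S$. By the chain rule, for $j\in A$,
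\begin{equation}\label{Bars}
H(W_j|Y,W_{U\setminus A})=h(A)-h(A\setminus\{j\})=\sum_{J:\ j\in J\subseteq A}\hat n_J .
\end{equation}
Subtracting the codewords of $U\setminus A$ from $Y$ produces the output under $A$. By Fano's inequality, (\ref{Bars}) is thus $o(N)$ whenever $A\in\cR_j$. It follows that $\hat n_J=o(N)$ for every interval that is not admissible. This includes singletons, by (\ref{Alone}).

\subsection*{Converse: The Segment Constraints}
Fix $e$, and write $Y_-=Y_{<e}$, $Y_+=Y_{>e}$, $F_-=(W_{\le e},Y_-)$ and $F_+=(W_{>e},Y_+)$. The variables $F_-$ and $F_+$ are independent. They affect $Y_e$ only through the input blocks $X$ and $X'$ of packets $e$ and $e+1$. Define
\[
\hat\alpha_e=I(F_-;Y_e|Y_-,Y_+),\qquad \hat\beta_e=I(F_+;Y_e|Y_-),\qquad \hat\kappa_e=\sum_{J\supseteq\{e,e+1\}}\hat n_J .
\]
We have $\hat\kappa_e=h(U)-h([1,e])-h([e+1,2L])=I(F_-;F_+|Y)$. Since $I(F_-;F_+|Y_-,Y_+)=0$, the chain rule gives
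\[
\hat\kappa_e=I(F_-;Y_e|F_+,Y_-)-I(F_-;Y_e|Y_-,Y_+)=I(F_+;Y_e|F_-,Y_+)-I(F_+;Y_e|Y_-,Y_+).
\]
The first expression yields
\begin{align*}
\hat\alpha_e+\hat\kappa_e&=I(F_-;Y_e|F_+,Y_-)\le I(F_-;Y_e|F_+)=I(X;Y_e|X'),\\
\hat\alpha_e+\hat\beta_e+\hat\kappa_e&=I(F_-,F_+;Y_e|Y_-)\le I(F_-,F_+;Y_e)=I(X,X';Y_e).
\end{align*}
Independence of $Y_+$ and $F_-$ implies $I(Y_+;Y_e|Y_-)\le I(Y_+;Y_e|F_-)$. The second expression therefore yields
\[
\hat\beta_e+\hat\kappa_e=I(Y_+;Y_e|Y_-)+I(F_+;Y_e|F_-,Y_+)\le I(F_+;Y_e|F_-)=I(X';Y_e|X).
\]

It remains to verify (\ref{RateSplit}). The variables $W_j$ and $Y_{<j-1}$ are independent, and so are $(W_j,Y_{<j})$ and $Y_{>j}$. Hence
\[
I(W_j;Y)=I(W_j;Y_{j-1}|Y_{<j-1})+I(W_j;Y_j|Y_{<j},Y_{>j})=\hat\beta_{j-1}+\hat\alpha_j .
\]
The last step holds because $F_+$ enters segment $j-1$, and $F_-$ enters segment $j$, only through $W_j$. Adding (\ref{Bars}) with $A=U$ gives
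\[
H(W_j)=\hat\beta_{j-1}+\hat\alpha_j+\sum_{J\ni j}\hat n_J .
\]
Bound the three block mutual informations by sums of single-letter terms, with $Q$ a uniform position in the segment. Divide by $N$ and take a convergent subsequence, using compactness as in Appendix~\ref{AppSync}. This proves (\ref{RateSplit})--(\ref{Seg3}). On the adder channel, uniform inputs are again optimal.
\end{proof}

\section{Proof of Theorem \ref{ThIndex}}\label{AppIndex}
Direct sums of copies of a solution, padded with zeros, show that (\ref{Linear}) can be met for all large $n$ if the instance is linearly solvable. We also need a relaxed form of (\ref{Linear}).

\begin{lemma}\label{LemRelax}
Suppose that for every $\epsilon>0$ there are $n\ge1$ and subspaces $\cH_i\subseteq\F_q^n$ with
\begin{equation}\label{Relaxed}
\dim(\cH_k+\cH_F)-\dim\cH_F\ge(\rho_k-\epsilon)n\qquad((k,F)\in\cD).
\end{equation}
Then the instance is linearly solvable over $\F_q$.
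\end{lemma}
\begin{proof}
By taking direct sums, assume that $n$ is large. Fix $t$ with $q^t>|\cD|$. Let $\cV_k$ be a uniformly random subspace of $\cH_k$ of dimension $\max\{0,\lceil(\rho_k-\epsilon)n\rceil-t\}$. By (\ref{Relaxed}), for each demand $(k,F)$ the expected number of nonzero vectors in $\cV_k\cap\cH_F$ is at most $q^{-t}$. Some choice therefore makes all these intersections trivial. Since $\cV_F\subseteq\cH_F$, (\ref{Linear}) holds with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\subsection*{Achievability}
Let $n=\min_eN_e=\sigma N+O(1)$. Choose subspaces with $\dim\cV_i=\rho_in-o(n)$ that satisfy all demands. For $d=(k,F)$, let $\Pi_d$ be a linear map from $\F_q^n$ to itself with kernel $\cV_F$. Write $[w]$ for the first $n$ symbols of $w$.

A full packet sends its message uncoded. Any other active packet $j$ sends a message $w_j\in\F_q^{N_{j-1}}$ uncoded on its left segment. On its right segment it sends, padded with zeros,
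\[
\text{source }i:\ \text{a second message }v\in\cV_i,\qquad \text{relay}:\ -[w_j],\qquad \text{filter }d:\ \Pi_d[w_j].
\]
The rates are as specified, and (\ref{Alone}) holds. Under both $\g(i,d)$ and $\g^+(i,d)$, with $a=a_i$ and $b=b_d$, the relays cancel in the sum
\begin{equation}\label{Telescope}
[Y_a]+\dots+[Y_{b-1}]=v+[w_b].
\end{equation}

Under $\g(k,d)$, the receiver also sees $[Y_b]=\Pi_d[w_b]$. With (\ref{Telescope}) it obtains $\Pi_dv$, which determines $v$ because $\cV_k\cap\cV_F=\{0\}$. It reads $w_a$ from $Y_{a-1}$ and then decodes the other packets from left to right by subtraction. This proves (R1).

Under $\g^+(i,d)$ with $i\in F$, we have $\Pi_dv=0$. Applying $\Pi_d$ to (\ref{Telescope}) gives $\Pi_d[w_b]$, which is the interference on segment $b$. The receiver removes it and decodes packets $b+1,\dots,f$ from left to right. This proves (R2).

\subsection*{Converse: Entropy Tools}
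A \emph{signal} $\sX=(X,S)$ is a random vector $X\in\F_q^n$ together with finite-valued side information $S$, which may be constant. Put $H(\sX)=H(X|S)$. The sum of two signals is $(X+X',(S,S'))$, formed from independent copies. Define
\[
\Delta(\sX|\sK)=H(\sX+\sK)-H(\sK)\ge0,\qquad \delta(\sX,\sK)=\tfrac12\Delta(\sX|\sK)+\tfrac12\Delta(\sK|\sX).
\]
For independent vectors, $I(X;X+K+K')\le I(X;X+K)$; this is the Kaimanovich--Vershik inequality \cite{KV}. Averaging over the side information gives $\Delta(\sX|\sK+\sK')\le\Delta(\sX|\sK)$. Combining this with the identity $\Delta(\sX+\sX'|\sK)=\Delta(\sX'|\sK)+\Delta(\sX|\sK+\sX')$, we obtain
\begin{align}
\Delta(\sX|\sK)&\le\Delta(\sX+\sX'|\sK)\le\Delta(\sX|\sK)+\Delta(\sX'|\sK),\label{Subadd}\\
\Delta(\sX|\sK)&\le\Delta(\sX|\sX')+\Delta(\sX'|\sK).\label{Triangle}
\end{align}
In particular, $\delta$ satisfies the triangle inequality.

Let $U_\cH$ denote a uniform vector on a subspace $\cH$. We use the polynomial Freiman--Ruzsa theorem in the following form \cite[Theorem~1.3]{PFR2}; the case $q=2$ is in \cite{PFR1}. \emph{For each prime $q$ there is a constant $C_q$ such that, for every $n$ and all random vectors $X,X'$ in $\F_q^n$, some subspace $\cH$ satisfies $\delta(X,U_\cH)\le C_q\,\delta(X,X')$.} Here $\delta(X,X')$ is the entropic Ruzsa distance between $X$ and $-X'$.

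\begin{lemma}\label{LemPFR}
Let $C=4C_q+2$. For every signal $\sX$ and every integer $\ell\ge1$, there are a subspace $\cH$ and a sum $\sZ$ of between $1$ and $2^\ell$ copies of $\sX$ such that $\Delta(\sZ|U_\cH)$ and $\Delta(U_\cH|\sZ)$ are both at most $Cn/\ell$.
\end{lemma}
\begin{proof}
Let $\sZ_t$ be the sum of $2^t$ copies of $\sX$. Then $\delta(\sZ_t,\sZ_t)=H(\sZ_{t+1})-H(\sZ_t)$, and all these entropies lie in $[0,n]$. So for some $t<\ell$, the signal $\sZ=\sZ_t$ has $\delta(\sZ,\sZ)\le n/\ell$.

Let $Z_s$ be the vector of $\sZ$ conditioned on the value $s$ of its side information. The average of $\delta(\sZ,Z_s)$ over $s$ is $\delta(\sZ,\sZ)$, so some $s$ has $\delta(\sZ,Z_s)\le n/\ell$. The triangle inequality gives $\delta(Z_s,Z_s)\le2n/\ell$. The cited theorem gives $\cH$ with $\delta(Z_s,U_\cH)\le2C_qn/\ell$. Hence $\delta(\sZ,U_\cH)\le(2C_q+1)n/\ell$, and each of the two nonnegative terms $\Delta$ is at most twice this.
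\end{proof}

\subsection*{Converse: Signals Defined by a Code}
Take any sequence of codes that achieves the specification. Now let $n=N_c$, and write $\approx$ for equality up to $o(N)$.

Under $\g(i,d)$, let $X_i$ and $K_d$ be the inputs of packets $c$ and $c+1$ on segment $c$. Let $B_d$ be the input of packet $b_d$ on segment $b_d$. Put
\[
S_i=(Y_{a_i-1},\dots,Y_{c-1}),\qquad T'_d=(Y_{c+1},\dots,Y_{b_d-1}),\qquad T_d=(T'_d,B_d).
\]
The signal $\sX_i=(X_i,S_i)$ is a function of the messages of packets $a_i,\dots,c$, and its law depends only on $i$. The signal $\sK_d=(K_d,T_d)$ is a function of the messages of packets $c+1,\dots,b_d$, and its law depends only on $d$. They are independent, so
\begin{equation}\label{DeltaForm}
\Delta(\sX_i|\sK_d)=H(S_i,X_i+K_d,T_d)-H(S_i)-H(K_d,T_d).
\end{equation}
Let $\lambda_i=N_{a_i-1}+\dots+N_{c-1}$ and $\mu_d=N_c+\dots+N_{b_d-1}$. By the choice of rates, the two groups of messages have entropies $\approx\lambda_i+\rho_in$ and $\approx\mu_d$. Also $H(S_i)\le\lambda_i$.

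Fix a demand $d=(k,F)$. Under $\g(k,d)$, the output consists of $(S_k,X_k+K_d,T_d)$ and zeros. By (R1) and Fano's inequality, its entropy is $\approx\lambda_k+\rho_kn+\mu_d$. The second group of messages can also be decoded from $(K_d,T_d)$ alone, by simulating the first group. Thus $H(K_d,T_d)\approx\mu_d$, and (\ref{DeltaForm}) gives
\begin{equation}\label{Out}
\Delta(\sX_k|\sK_d)\ge\rho_kn-o(N).
\end{equation}

Next let $i\in F$ and consider $\g^+(i,d)$. Let $W^+$ be the messages of packets $b_d+1,\dots,f$. The output consists of $O=(S_i,X_i+K_d,T'_d)$, $Y^+=(Y_{b_d},\dots,Y_f)$ and zeros. If $\nu$ is the length of $Y^+$, the choice of rates gives $H(W^+)\approx\nu$. The pair $(O,B_d)$ is independent of $W^+$, and given $W^+$, the variables $Y^+$ and $B_d$ determine each other. By (R2),
\[
\nu-o(N)\le I(W^+;Y^+|O)\le\nu-H(B_d|O).
\]
Hence $H(B_d|O)\approx0$. The pair $(X_i+K_d,T'_d)$ has length $\mu_d$, so
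\[
H(S_i,X_i+K_d,T_d)\approx H(O)\le H(S_i)+\mu_d .
\]
Substituting in (\ref{DeltaForm}) gives
\begin{equation}\label{In}
\Delta(\sX_i|\sK_d)=o(N)\qquad(i\in F).
\end{equation}

\subsection*{Final Step}
Fix $\ell$. Apply Lemma~\ref{LemPFR} once to each $\sX_i$, obtaining $\sZ_i$ and $\cH_i$. These do not depend on any demand. For a demand $d=(k,F)$, the vector $U_{\cH_F}$ is a sum of independent vectors $U_{\cH_i}$, $i\in F$. By (\ref{Subadd}), (\ref{Triangle}) and (\ref{In}),
\[
\Delta(U_{\cH_F}|\sK_d)\le\sum_{i\in F}\Bigl(\Delta(U_{\cH_i}|\sZ_i)+2^\ell\Delta(\sX_i|\sK_d)\Bigr)\le|F|\,Cn/\ell+o(N).
\]
By (\ref{Subadd}), $\Delta(\sX_k|U_{\cH_k})\le\Delta(\sZ_k|U_{\cH_k})\le Cn/\ell$. Now (\ref{Out}) and two uses of (\ref{Triangle}) give
\begin{align*}
\rho_kn-o(N)&\le\Delta(\sX_k|U_{\cH_k})+\Delta(U_{\cH_k}|U_{\cH_F})+\Delta(U_{\cH_F}|\sK_d)\\
&\le\dim(\cH_k+\cH_F)-\dim\cH_F+|E|\,Cn/\ell+o(N).
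\end{align*}
Choosing first $\ell$ and then $N$ large proves (\ref{Relaxed}) for any $\epsilon>0$. Lemma~\ref{LemRelax} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{ThUndec}}\label{AppUndec}
We use the von Staudt encoding of group relations, as in \cite{KY}. Index coding lets us prescribe only some of the dimensions, which allows a short direct argument over each fixed prime field.

Consider a group presentation with a finite set $\Sigma$ of generators, containing $e$ and $w$, and finitely many relations of the form $st=u$. The relations include $se=s$ and $es=s$ for all $s\in\Sigma$. Let $\theta\in(0,1]$.

Form an instance with messages $x_1,x_2,x_3$ and $s_{12},s_{23},s_{13}$ for $s\in\Sigma$, all of rate $1/3$, and a message $z$ of rate $\theta/3$. Let $\mu\nu$ range over $12,23,13$, and let $\lambda$ be the remaining index. The demands are
\begin{enumerate}
\item[(D1)] $(x_\lambda,\{x_\mu,x_\nu,s_{\mu\nu}\})$, $(s_{\mu\nu},\{x_\mu\})$ and $(s_{\mu\nu},\{x_\nu\})$, for each $s\in\Sigma$;
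\item[(D2)] $(x_1,\{s_{12},t_{23},u_{13}\})$, for each relation $st=u$;
\item[(D3)] $(x_2,\{w_{12},x_3,z\})$ and $(z,\{e_{12},x_3\})$.
\end{enumerate}

\begin{lemma}\label{LemGroup}
This instance is linearly solvable over $\F_q$ if and only if, along some sequence $m\to\infty$, there are invertible $m\times m$ matrices $T(s)$ over $\F_q$, with $T(e)=I$, such that
\begin{equation}\label{ApproxRep}
\rk\bigl(T(s)T(t)-T(u)\bigr)=o(m)\ \text{ for each relation }st=u,\qquad \rk\bigl(T(w)-I\bigr)\ge\theta m-o(m).
\end{equation}
\end{lemma}
\begin{proof}
Write $\F_q^{3m}=\cB_1\oplus\cB_2\oplus\cB_3$, with blocks of dimension $m$. Let $\Gamma_{\mu\nu}(T)$ be the subspace of row vectors with some $y$ in block $\mu$, $-yT$ in block $\nu$, and zero in the remaining block. Then
\begin{align}
\dim\bigl(\Gamma_{12}(T)+\Gamma_{23}(T')+\Gamma_{13}(T'')\bigr)&=2m+\rk(TT'-T''),\label{Id1}\\
\dim\bigl(\Gamma_{12}(T)+\Gamma_{12}(T')+\cB_3\bigr)&=2m+\rk(T-T').\label{Id2}
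\end{align}
For (\ref{Id1}), apply the map $(y_1,y_2,y_3)\mapsto y_1TT'+y_2T'+y_3$, whose kernel is $\Gamma_{12}(T)+\Gamma_{23}(T')$. For (\ref{Id2}), apply $(y_1,y_2,y_3)\mapsto y_1T+y_2$.

Given (\ref{ApproxRep}), set $\cH_{x_\mu}=\cB_\mu$, $\cH_{s_{\mu\nu}}=\Gamma_{\mu\nu}(T(s))$ and $\cH_z=\Gamma_{12}(T(w))$. The left side of (\ref{Relaxed}) is $m$ for (D1) and for the first demand in (D3). It is $m-o(m)$ for (D2), by (\ref{Id1}) and invertibility. It is $\rk(T(w)-I)$ for the last demand, by (\ref{Id2}). Lemma~\ref{LemRelax} applies.

Conversely, take solutions of (\ref{Linear}) with $n=3m\to\infty$ and $\rho_in-o(m)\le\dim\cV_i\le\rho_in$. Each demand $(x_\lambda,F)$ forces $\dim\cV_F\le2m+o(m)$. By (D1), the spaces $\cV_{x_1},\cV_{x_2},\cV_{x_3}$ are independent, so they extend to blocks $\cB_1,\cB_2,\cB_3$.

Also by (D1), the space $\cV_{s_{\mu\nu}}\cap(\cV_{x_\mu}+\cV_{x_\nu})$ has dimension $m-o(m)$ and meets both summands trivially. It is therefore the graph of an isomorphism between a subspace of $\cB_\mu$ and a subspace of $\cB_\nu$. Thus it lies in $\Gamma_{\mu\nu}(T_{\mu\nu}(s))$ for some invertible $T_{\mu\nu}(s)$. Replacing the given spaces by these blocks and graphs changes the dimension of any sum by $o(m)$.

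Choose the bases of $\cB_2$ and $\cB_3$ so that $T_{12}(e)=T_{23}(e)=I$. By (D2) and (\ref{Id1}), the matrix $T_{12}(s)T_{23}(t)-T_{13}(u)$ has rank $o(m)$ for each relation. The relations $se=s$ and $es=s$ show that $T_{12}(s)$, $T_{23}(s)$ and $T_{13}(s)$ differ by matrices of rank $o(m)$. So $T=T_{12}$ satisfies the first part of (\ref{ApproxRep}).

The first demand in (D3) places $\cV_z$ inside $\Gamma_{12}(T(w))+\cB_3$, up to $o(m)$ dimensions. The second shows that $\cV_z+\Gamma_{12}(I)+\cB_3$ has dimension at least $2m+\theta m-o(m)$. Now (\ref{Id2}) gives the second part of (\ref{ApproxRep}).
\end{proof}

\subsection*{Undecidability}
Kharlampovich \cite{Kh} constructed a finitely presented solvable group $G$ whose word problem is undecidable. Given a word, add generators for the identity, for the inverses of the generators, and for all prefixes of the relators and of the word. This computes a presentation of $G$ of the above form in which the word is a generator $w$. Take $\theta=1/2$. We claim that (\ref{ApproxRep}) can be satisfied if and only if $w\ne1$ in $G$.

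Suppose that $w=1$. In the free group on $\Sigma$, $w$ is then a fixed product of conjugates of the words $(stu^{-1})^{\pm1}$. The function $T\mapsto\rk(T-I)$ is subadditive under products and invariant under conjugation and inversion. The first part of (\ref{ApproxRep}) thus forces $\rk(T(w)-I)=o(m)$, which contradicts the second.

Suppose that $w\ne1$. The group $G$ is infinite and, being solvable, amenable. So there are finite sets $\Phi\subset G$ of size $m\to\infty$ with $|\Phi s\setminus\Phi|=o(m)$ for every $s\in\Sigma$. Let $T(s)$ be the matrix of a permutation of $\Phi$ that maps $y$ to $ys$ whenever $ys\in\Phi$. For each relation, $T(s)T(t)$ and $T(u)$ differ in $o(m)$ rows. The permutation $T(w)$ has $o(m)$ fixed points, and hence at most $m/2+o(m)$ cycles. Over any field, $\rk(T(w)-I)$ is $m$ minus the number of cycles. So (\ref{ApproxRep}) holds.

By Lemma~\ref{LemGroup} and Theorem~\ref{ThIndex}, an algorithm for achievability would solve the word problem of $G$. The short layout has $L=2$, and the long layout has at most two active options per packet. This proves part 1).

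\subsection*{Dependence on the Characteristic}
Let $\Sigma$ be the cyclic group of order $p$, with its multiplication table as the relations. Let $w$ be a generator and $\theta=1$.

If $q\ne p$, let $T(w)$ be a direct sum of companion matrices of $1+x+\dots+x^{p-1}$, and put $T(w^i)=T(w)^i$. Then $T(w)^p=I$ and $T(w)-I$ is invertible, so (\ref{ApproxRep}) holds.

If $q=p$, the first part of (\ref{ApproxRep}) implies that $(T(w)-I)^p=T(w)^p-I$ has rank $o(m)$. The second part and Sylvester's inequality imply that it has rank $m-o(m)$, a contradiction. Lemma~\ref{LemGroup} and Theorem~\ref{ThIndex} give part 2). \hfill$\square$

\end{document}
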